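# Diversity Decay from Two Identities: A Short Proof for STaR, GRPO, and DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a language model on correctness alone erodes the variety of its reasoning. The *Diversity Decay Theorem* of Ruiz Luyten and van der Schaar identifies three modes of this erosion: STaR selects one correct trace, GRPO drifts neutrally until it fixates, and DPO equalizes the correct traces. We give a short, self-contained proof from two identities. The noise-free claims follow from the equation for a log-ratio of probabilities, which preserves the ranking of correct traces. The stochastic claims follow from Itô's formula for the entropy $H$. The drift contributed by an entropy bonus is proportional to the quadratic variation of $H$, so $e^{-\mu H}$ is a submartingale for a suitable $\mu$. This gives fixation in finite expected time for every bounded score and every entropy weight. The proof needs no probability floor, barrier condition or ergodic theory.

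## 1 Introduction

**Three modes of collapse.** Ruiz Luyten and van der Schaar (2026), henceforth RS, model post-training as a replicator flow on distributions over solution traces. An entropy bonus of weight $\varepsilon$ damps the flow, and mini-batch sampling adds Wright–Fisher noise. Their main result (RS, Theorem 4.1) assigns a mode of diversity decay to each of STaR, GRPO and DPO. It adds that a small entropy bonus leaves these outcomes in place and that noise can hasten collapse.

**Why a shorter proof matters.** RS state the theorem in words and support it with an appendix for each algorithm and another for noise. These develop Lipschitz constants on trimmed simplices, barrier conditions, invariance principles and reflected diffusions. Several of the estimates weaken in the regime of interest. The DPO contraction rate vanishes at $\varepsilon=0$, and the barrier conditions bound $\varepsilon$ from below. Fixation under GRPO is argued informally.

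**The central question.**

> *How little is needed to prove all three modes, including their persistence under entropy regularization and the effect of noise?*

**Our answer: one ranking and one submartingale.** Without noise, correct traces never overtake each other. It then suffices to follow the most likely one for STaR and the least likely one for DPO. With noise, a single function of the entropy handles all three algorithms.

**Contributions.**

1. **A Short Proof.** We state every clause of the theorem quantitatively and prove it using scalar differential inequalities, Itô's formula and optional stopping. No result of RS is assumed.
2. **The Whole Entropy Range.** The DPO rate stays positive at $\varepsilon=0$, and noise causes fixation for every $\varepsilon\ge0$.
3. **Complements.** We estimate which trace survives, treat probability floors, and record a short proof of the companion convergence theorem of RS. The main proof uses none of these.

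**Road-map.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 gives the two identities and the theorem. Section 5 contains the complements, and Section 6 concludes. Appendices A and B are the entire proof of the theorem. Appendix C proves the complements.

## 2 Related Work

**Replicator models of reasoning collapse.** The model and the three modes are due to RS. They also use the log-ratio equation, which is the classical quotient rule for replicator dynamics (Hofbauer and Sigmund, 1998). Our bound on incorrect traces repeats their cross-class comparison. Rad et al. (2026), Lochab et al. (2026) and Huang et al. (2026) study concentration under GRPO with gradient updates in logits or parameters. Those dynamics differ from the neutral GRPO flow considered here.

**Fixation in population genetics.** For two neutral types, the mean absorption time is classically proportional to the initial entropy (see Ewens, 2004). Coron et al. (2017) prove finite-time fixation for many neutral types. González Casanova and Smadi (2019) allow frequency-dependent selection with bounded per-capita rates. An entropy bonus has the unbounded per-capita rate $-\varepsilon\log p_k$, so we argue directly. Our estimate for the surviving trace uses the scale-function method of Kimura (1962).

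**Entropy as a Lyapunov function.** Applying Itô's formula to the entropy of a simplex-valued process is standard in stochastic portfolio theory (Karatzas and Ruf, 2016). The covariance term in our entropy identity has a counterpart in Cui et al. (2025). Exponentiating to absorb a drift is also standard, and RS use the exponential of a linear statistic in their Appendix H. What we add is to exponentiate the entropy itself, which deals with the bonus, the score and the boundary in one step.

## 3 The Training Model

### 3.1 Traces and Scores

A policy is a probability vector $p$ on $S\ge2$ traces. A set $\mathcal C$ of $M\ge1$ traces is correct, and the rest form $\mathcal I$. Write

$$\rho=\sum_{a\in\mathcal C}p_a,\qquad q_a=\frac{p_a}{\rho}\quad(a\in\mathcal C),\qquad H(p)=-\sum_kp_k\log p_k .$$

We view $q$ as a policy on the *correct face* $\{\rho=1\}$. The symbols $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to a trace drawn from $p$. Terms carrying a factor $p_k$ or $\sqrt{p_k}$ are read as zero when $p_k=0$.

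The scores $\phi_k(p)$ below are those of RS (Appendices D–F), up to a common additive term that does not affect the dynamics.

| Algorithm | $\phi_k$ on $\mathcal C$ | $\phi_k$ on $\mathcal I$ | Margin $c$ | Bound $D$ |
|---|---|---|---|---|
| STaR | $q_k$ | $0$ | $1/M$ | $1$ |
| GRPO | $h(\rho)$ | $0$ | $\min h$ | $\max h$ |
| DPO | $g(\log p_k)$ | $-g(\log p_k)$ | $2g(0)$ | $1$ |

Here, for a group size $G\ge2$ and constants $\beta_0>0$ and $\ell_0$,

$$h(\rho)=\mathbb E\,\frac{G-1}{\sqrt{(1+Y)(G-1-Y)}},\quad Y\sim\operatorname{Bin}(G-2,\rho),\qquad g(\ell)=\frac1{1+e^{\beta_0(\ell-\ell_0)}}.$$

This $h$ is the function $h_G$ of RS after the factor $1-\rho$ is cancelled. We use only that $h$ is smooth and positive on $[0,1]$, and that $g$ is smooth with $0<g<1$ and $g'<0$. In each case $c>0$ and $|\phi_k|\le D$.

### 3.2 Learning Dynamics

For $\varepsilon\ge0$, put $f_k=\phi_k-\varepsilon\log p_k$. Noise-free training is the flow

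$$\dot p_k=p_k\,(f_k-\langle f\rangle).\tag{1}$$

Mini-batch training is modelled by the diffusion

$$dp_k=p_k\,(f_k-\langle f\rangle)\,dt+\sqrt\gamma\,\Big(\sqrt{p_k}\,dW_k-p_k\sum_j\sqrt{p_j}\,dW_j\Big).\tag{2}$$

The $W_k$ are independent Brownian motions, and $\gamma>0$ is inversely proportional to the batch size.

Our results hold for every simplex-valued weak solution of (2), so uniqueness is not needed. Such solutions exist: apply Girsanov's theorem to the neutral Wright–Fisher diffusion (Ethier and Kurtz, 1986) with the bounded integrand $\sqrt{p_k/\gamma}\,(f_k-\langle f\rangle)$.

## 4 Collapse from Two Identities

### 4.1 Deterministic Dynamics: The Ranking Is Preserved

Let $z_{jk}=\log(p_j/p_k)$.

**Lemma 4.1 (Log-ratio identity, cf. Appendix A.1).** *From any interior policy, (1) has a unique solution, which is global and stays interior. It satisfies*

$$\dot z_{jk}=\phi_j-\phi_k-\varepsilon z_{jk}.\tag{3}$$

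*For $a,b\in\mathcal C$ this gives*

$$z_{ab}(t)=z_{ab}(0)\exp\int_0^t\big(m_{ab}(s)-\varepsilon\big)\,ds.\tag{4}$$

*Here $m_{ab}\in(0,1]$ for STaR and $m_{ab}=0$ for GRPO. For DPO, $m_{ab}$ is a value of $g'$ between $\log p_a$ and $\log p_b$. In particular, the ranking of correct traces never changes.*

### 4.2 Stochastic Dynamics: Noise Consumes Entropy

Let $n(p)$ be the number of traces with positive probability, and let $V(p)=\operatorname{Var}(\log p)$.

**Lemma 4.2 (Entropy identity, cf. Appendix B.1).** *For any bounded measurable score, every solution of (2) satisfies, on the closed simplex,*

$$dH=\Big[\varepsilon V-\operatorname{Cov}(\phi,\log p)-\frac\gamma2(n-1)\Big]dt+dN,\qquad d[N]=\gamma V\,dt.\tag{5}$$

*Here $N$ is a continuous martingale, and both $V$ and the drift are bounded.*

The same $V$ appears in the gain from the bonus and in the quadratic variation. Passing to $e^{-\mu H}$ sets one against the other and leaves the loss $\frac\gamma2(n-1)$ in control.

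### 4.3 Synthesis: The Diversity Decay Theorem

At $\varepsilon=0$, read $e^{-x/\varepsilon}$ as $0$ for $x>0$.

**Theorem 4.1 (Diversity Decay).** *Fix $\varepsilon\ge0$. Under (1), from any interior policy, all three algorithms satisfy*

$$\limsup_{t\to\infty}\,(1-\rho(t))\le(S-M)\,e^{-c/\varepsilon}.$$

*The correct traces behave as follows.*

**(i) STaR: winner takes all.** *If $a$ is the unique most likely correct trace at time $0$, then*

$$\limsup_{t\to\infty}\,(1-p_a(t))\le(S-1)\,e^{1-1/(M\varepsilon)}.$$

*In particular, $p_a(t)\to1$ when $\varepsilon=0$.*

**(ii) GRPO: neutrality, then fixation.** *For $a,b\in\mathcal C$, we have $z_{ab}(t)=e^{-\varepsilon t}z_{ab}(0)$. When $\varepsilon=0$, the correct face is a manifold of neutrally stable rest points and $p(t)\to q(0)$. With noise, the policy fixates for every $\varepsilon\ge0$, as described in (iv).*

**(iii) DPO: equalization.** *There is $\kappa>0$, depending on $p(0)$ and $g$ but not on $\varepsilon$, such that*

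$$|z_{ab}(t)|\le e^{-(\kappa+\varepsilon)t}\,|z_{ab}(0)|\qquad(a,b\in\mathcal C).$$

*Hence $q(t)$ tends to the uniform distribution on $\mathcal C$, regardless of the content of the traces.*

**(iv) Noise: collapse in finite time.** *Under (2), with any measurable score bounded by $D>0$ and any initial policy, $p$ reaches a vertex at an almost surely finite time $\tau$ and stays there. Moreover,*

$$\mathbb E\,\tau\le\frac{4S^{\mu}}{\gamma}\,H(p(0)),\qquad \mu=\frac{2\varepsilon}{\gamma}+\frac{2D^2}{\gamma^2}.$$

These bounds include the two closing assertions of the RS theorem.

- **Small entropy does not prevent the outcomes.** The error in (i) is exponentially small in $1/\varepsilon$, however slight the initial lead. Equalization in (iii) and fixation in (iv) hold for every $\varepsilon$.
- **Noise accelerates collapse.** The flow (1) never reaches a vertex, whereas (2) does so in finite mean time. The bound on that time decreases to zero as $\gamma$ grows.

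**Scope Note.** Like the original, the theorem concerns the models (1) and (2). The qualifications in our precise statement are forced by Lemma 4.1:

- Exact ties persist, so (i) needs a unique leader.
- For $\varepsilon>0$, (3) keeps all log-ratios bounded, so noise-free collapse can only be approximate.
- For $\varepsilon>1$, even STaR equalizes, so collapse in (i) needs a small entropy weight, as RS assume in their Section 4.

## 5 The Effect of Selection, Floors, and the Diversity Energy

### 5.1 Which Trace Survives

Noise can fix an incorrect trace, but this is exponentially unlikely for large batches.

**Proposition 5.1 (Survivor and time scale, cf. Appendix C.1).** *Consider (2) for any of the three algorithms.*

1. *If $\rho(0)=1$, the policy stays on the correct face.*
2. *If $\varepsilon(1+\log S)\le c/2$, the survivor is incorrect with probability at most $2e^{-c\rho(0)/\gamma}$.*
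3. *For GRPO with $\rho(0)=1$ and $M\ge2$,*

$$\frac{2H(p(0))}{(M-1)\gamma}\le\mathbb E\,\tau\le\frac{4M^{2\varepsilon/\gamma}H(p(0))}{\gamma}.$$

### 5.2 Probability Floors

RS also consider (2) with orthogonal reflection at the faces $p_k=\delta$, where $0<\delta<1/S$. Exact fixation is then impossible by construction, but a low floor does not preserve diversity.

**Proposition 5.2 (Vanishing floor, cf. Appendix C.2).** *Fix one of the three algorithms, $\varepsilon\ge0$ and $\gamma>0$. If $\pi_\delta$ is a stationary law of the reflected diffusion, then $\int H\,d\pi_\delta\to0$ as $\delta\to0$.*

### 5.3 The Diversity Energy

The remedy proposed by RS, Distributional Creative Reasoning (DCR), adds a kernel penalty. After collecting its utility, entropy and KL terms, the objective is

$$J(p)=v^\top p-p^\top Kp+\varepsilon H(p),\qquad K=K^\top\succeq0.$$

Here $K$ includes its coefficient, and $\varepsilon\ge0$ is the total entropy and KL weight. The Shahshahani gradient flow of $J$ is (1) with $\phi=v-2Kp$. The standard relative-entropy argument (Hofbauer and Sigmund, 1998; Alvarez et al., 2004) recovers Theorem 3.1 of RS.

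**Proposition 5.3 (Convergence of DCR, cf. Appendix C.3).** *Let $J$ be strictly concave on the simplex, with maximizer $p^\star$. From any interior policy the flow is unique, global and interior. Along it, $J$ increases strictly unless $p=p^\star$, and $p(t)\to p^\star$. Moreover,*

$$\mathrm{KL}(p^\star\|p(t))\le e^{-\varepsilon t}\,\mathrm{KL}(p^\star\|p(0)).$$

## 6 Concluding Insights

The three modes of decay correspond to the three signs of $m_{ab}$ in (4). Fixation has a separate cause, common to all three algorithms: sampling removes entropy at rate $\gamma/2$ for each surviving trace beyond the first.

### 6.1 Testable Predictions

Within the diffusion model, our results make two predictions.

1. **Batch-Size Scaling.** On the correct face, with $M$ fixed and $\varepsilon=O(\gamma)$, the mean GRPO fixation time is of order $1/\gamma$. It therefore scales linearly with the batch size.
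2. **Limits of Bounded Penalties.** Theorem 4.1(iv) also covers the DCR score. Without a floor, a kernel penalty cannot prevent eventual fixation at a constant noise level.

## Appendix A: The Three Algorithms through the Log-Ratio Lens

### A.1 Proof of Lemma 4.1

The equation $\dot\theta=\phi(\operatorname{softmax}\theta)-\varepsilon\theta$ has a smooth right side of at most linear growth. It therefore has a global solution from $\theta(0)=\log p(0)$. Then $p=\operatorname{softmax}\theta$ is interior and solves (1), uniquely because (1) is smooth in the interior. Since $z_{jk}=\theta_j-\theta_k$, we obtain (3).

For correct $a,b$, the mean value theorem gives $\phi_a-\phi_b=m_{ab}z_{ab}$, where $m_{ab}$ is a continuous divided difference. For STaR, apply it to $\exp$ between $\log q_a$ and $\log q_b$. For DPO, apply it to $g$. For GRPO, the difference is zero. Integrating (3) gives (4). ∎

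### A.2 Proof of the noise-free claims of Theorem 4.1

**Incorrect traces.** Let $a$ be a most likely correct trace at time $0$. It remains one, so $q_a\ge1/M$ at all times. For $i\in\mathcal I$, the table gives $\phi_a-\phi_i\ge c$, and hence $\dot z_{ai}\ge c-\varepsilon z_{ai}$. Thus $\liminf z_{ai}\ge c/\varepsilon$, with $z_{ai}\to\infty$ if $\varepsilon=0$. Summing $p_i\le e^{-z_{ai}}$ over $\mathcal I$ gives the bound on $1-\rho$.

**(i) STaR.** For any other correct trace $b$, the log-ratio $z=z_{ab}$ stays positive. Using $e^z\ge1+z$,

$$\dot z=q_a(1-e^{-z})-\varepsilon z\ \ge\ z\Big(\frac1{M(1+z)}-\varepsilon\Big).$$

The right side is continuous and positive for $0<z<1/(M\varepsilon)-1$, which means all $z>0$ if $\varepsilon=0$. So $z$ eventually exceeds each level in this interval and stays above it. Hence $\limsup p_b\le e^{1-1/(M\varepsilon)}$. The previous paragraph gives the same bound for incorrect traces. Now sum over all traces other than $a$.

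**(ii) GRPO.** The formula for $z_{ab}$ is (4). Let $\varepsilon=0$. Then $q$ is constant and $\dot\rho=h(\rho)\rho(1-\rho)$. Every point of the correct face is at rest, and $\|p(t)-q(0)\|_1=2(1-\rho(t))$ decreases to $0$. A small perturbation of a rest point therefore stays small, and a perturbation along the face is never undone. This is neutral stability.

**(iii) DPO.** Let $b$ be a least likely correct trace at time $0$. It remains one. Since $g$ is positive and decreasing, $b$ always has the largest score of all traces. By (3), for every $k$,

$$z_{kb}(t)\le e^{-\varepsilon t}z_{kb}(0)\le Z:=\max_{j,l}z_{jl}(0).$$

Thus $1=\sum_kp_k\le Se^Zp_b$. Every correct log-probability therefore stays in $[-Z-\log S,\,0]$. On this compact interval $g'\le-\kappa$ for some $\kappa>0$, and (4) gives the claim. ∎

## Appendix B: Noise through the Entropy Lens

### B.1 Proof of Lemma 4.2

For $0<\eta\le1$, put $\ell_k=\log(p_k+\eta)$ and $H_\eta=-\sum_k(p_k+\eta)\ell_k$. This function is smooth on a neighbourhood of the closed simplex. Since $d[p_k]=\gamma p_k(1-p_k)\,dt$, Itô's formula gives

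$$dH_\eta=-\Big[\operatorname{Cov}(f,\ell)+\frac\gamma2\sum_k\frac{p_k(1-p_k)}{p_k+\eta}\Big]dt-\sqrt\gamma\sum_k\sqrt{p_k}\,(\ell_k-\langle\ell\rangle)\,dW_k .$$

We have $\sqrt{p_k}\,|\log(p_k+\eta)|\le1$ for all $\eta\in[0,1]$. So every integrand is bounded uniformly in $p$ and $\eta$.

As $\eta\to0$, we have $\sqrt{p_k}\,\ell_k\to\sqrt{p_k}\log p_k$, and therefore

$$\operatorname{Cov}(f,\ell)\to\operatorname{Cov}(\phi,\log p)-\varepsilon V,\qquad \operatorname{Var}(\ell)\to V.$$

The sum in the drift tends to $\sum_{k:p_k>0}(1-p_k)=n-1$. Dominated convergence and the Itô isometry now give (5). ∎

### B.2 Proof of Theorem 4.1(iv)

Let $X=e^{-\mu H}$. Then $S^{-\mu}\le X\le1$, and $X=1$ exactly at the vertices. Since $\mu\gamma/2-\varepsilon=D^2/\gamma$, Itô's formula and (5) give

$$dX=\mu XR\,dt-\mu X\,dN,\qquad R=\frac\gamma2(n-1)+\operatorname{Cov}(\phi,\log p)+\frac{D^2}{\gamma}V.\tag{6}$$

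At a vertex, $R=0$. Elsewhere $n\ge2$, and Cauchy–Schwarz gives

$$R\ \ge\ \frac\gamma2-D\sqrt V+\frac{D^2V}{\gamma}\ =\ \frac\gamma4+\frac1\gamma\Big(D\sqrt V-\frac\gamma2\Big)^2\ \ge\ \frac\gamma4 .$$

So $X$ is a bounded submartingale. Let $\tau$ be the first time $p$ is at a vertex. Optional stopping gives

$$\frac{\mu\gamma}{4}\,S^{-\mu}\,\mathbb E[t\wedge\tau]\ \le\ \mathbb E X_{t\wedge\tau}-X_0\ \le\ 1-X_0\ \le\ \mu H(p(0)).$$

Letting $t\to\infty$ proves the bound on $\mathbb E\,\tau$.

Finally, $1\ge\mathbb EX_{\tau+t}\ge\mathbb EX_\tau=1$, so $X_{\tau+t}=1$ almost surely for each $t$. By continuity, the path stays in the finite set of vertices after $\tau$, and hence at a single vertex. ∎

This completes the proof of Theorem 4.1.

## Appendix C: Proofs of the Complements

### C.1 Proof of Proposition 5.1

The process $\rho$ has drift $\operatorname{Cov}(\mathbf 1_{\mathcal C},f)$ and quadratic variation $\gamma\rho(1-\rho)\,dt$. The conditional mean score on $\mathcal C$ exceeds that on $\mathcal I$ by at least $c$. For STaR, this is the inequality $\sum_aq_a^2\ge1/M$. Hence $\operatorname{Cov}(\mathbf 1_{\mathcal C},\phi)\ge c\rho(1-\rho)$. Also, by Jensen's inequality,

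$$\operatorname{Cov}(\mathbf 1_{\mathcal C},\log p)\le-\rho\sum_{i\in\mathcal I}p_i\log p_i\le\rho(1-\rho)\log\frac S{1-\rho}.$$

For $\eta\in[0,1]$, define

$$r_\eta(x)=c-\varepsilon\log\frac{S}{1-x+\eta},\qquad \psi_\eta(y)=\int_0^yr_\eta(x)\,dx,\qquad u_\eta(x)=\int_x^1e^{-2\psi_\eta(y)/\gamma}\,dy.$$

Since $\log(1+s)\le s$, the drift of $\rho$ is at least $\rho(1-\rho)r_\eta(\rho)-\varepsilon\eta$.

For $\eta>0$, the function $u_\eta$ is smooth and decreasing, and $\frac\gamma2u_\eta''+r_\eta u_\eta'=0$. So $u_\eta(\rho)$ has drift at most $\varepsilon\eta\max|u_\eta'|$. Here $|u_\eta'|\le|u_0'|$, which is bounded because $r_0$ is integrable. Letting $\eta\to0$ gives

$$\mathbb E\,u_0(\rho(t))\le u_0(\rho(0)).$$

**Part 1.** The function $u_0$ is nonnegative and vanishes only at $1$. So $\rho(0)=1$ forces $\rho\equiv1$.

**Part 2.** Let $t\to\infty$. By Theorem 4.1(iv), the probability of an incorrect survivor is at most $u_0(\rho(0))/u_0(0)$. Since $\int_0^y\log(1-x)\,dx\ge-y$, the hypothesis gives $cy/2\le\psi_0(y)\le cy$. With $I=\int_0^1e^{-cy/\gamma}dy$, it follows that $u_0(\rho(0))\le e^{-c\rho(0)/\gamma}I$ and $u_0(0)\ge I/2$.

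**Part 3.** On the correct face, GRPO is (2) with $M$ traces and zero score. Theorem 4.1(iv) with $D\downarrow0$ gives the upper bound. By (5),

$$\mathbb E\,H(p(t\wedge\tau))\ge H(p(0))-\frac\gamma2(M-1)\,\mathbb E[t\wedge\tau].$$

The left side tends to $0$ as $t\to\infty$, which gives the lower bound. ∎

### C.2 Proof of Proposition 5.2

Reflection adds $\sum_k(e_k-\mathbf 1/S)\,dL_k$ to (2). Each $L_k$ is continuous and nondecreasing, starts at $0$, and grows only when $p_k=\delta$. On that face,

$$\nabla H\cdot(e_k-\mathbf 1/S)=\frac1S\sum_j\log\frac{p_j}{\delta}\ \ge\ \frac1S\log\frac1{S\delta}.$$

Apply Itô's formula to $H$ along the stationary process on $[0,1]$ and take expectations. The drift in (5) is bounded independently of $\delta$, so $\mathbb E\sum_kL_k(1)\to0$ as $\delta\to0$.

Let $\mathcal L$ be the generator of (2). For any $u$ smooth on the closed simplex, Itô's formula and stationarity now give $\int\mathcal Lu\,d\pi_\delta\to0$. The coefficients of $\mathcal L$ are continuous, because $\phi_k$ is bounded and is continuous where $p_k>0$. Thus every weak limit point $\pi$ of $\pi_\delta$ satisfies $\int\mathcal Lu\,d\pi=0$.

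Take $u=e^{-\mu H_\eta}$ and let $\eta\to0$. The bounded convergence in Appendix B.1 gives $\int XR\,d\pi=0$, with $R$ as in (6). Since $XR$ is zero at the vertices and positive elsewhere, $\pi$ is carried by the vertices. Compactness of the simplex and continuity of $H$ finish the proof. ∎

### C.3 Proof of Proposition 5.3

Existence, uniqueness and interiority follow as in Appendix A.1. Along the flow, $\frac d{dt}J=\operatorname{Var}(f)$. This vanishes only when $f$ is constant across traces, which by concavity means $p=p^\star$.

Put $E(t)=\mathrm{KL}(p^\star\|p(t))$ and $w=p^\star-p$. Direct expansion gives

$$-\dot E=w^\top f=J(p^\star)-J(p)+\varepsilon E+w^\top Kw.$$

The gap $J(p^\star)-J(p)$ and the last two terms are nonnegative, so $E(t)\le e^{-\varepsilon t}E(0)$. The gap is also nonincreasing, so integration gives

$$t\,\big(J(p^\star)-J(p(t))\big)\le E(0).$$

Compactness and uniqueness of the maximizer now give $p(t)\to p^\star$, including when $\varepsilon=0$. ∎
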